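# Information Bottleneck on General Alphabets: The Constant Term at Regular Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_n(R)$ be the supremum of $I(Y^n;f(X^n))$ over all functions $f$ with at most $e^{nR}$ values. Pichler and Koliander showed that $I_n(R)=nS_{\rm IB}(R)+o(n)$ for every source, where $S_{\rm IB}$ is the information bottleneck function. We replace $o(n)$ by $-\frac\lambda2\log n+c+o(1)$. Here $\lambda$ is the slope at $R$, and $c$ is expressed through Euler's constant and a finite-dimensional log-determinant program. The alphabet of $X$ is a general measurable space. We assume that $Y$ is finite, that its conditional probabilities given $X$ are bounded away from zero, and that $R$ is regular. Regularity means that the optimal test channel is nondegenerate, has finitely many outputs, and takes infinitely many values as a function of $X$. In particular, finite alphabets for $X$ are excluded.

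## I. Introduction

The Information Bottleneck (IB) method [1] compresses an observation $X$ while retaining what it says about a target $Y$. Typically $Y$ is a class label and $X$ ranges over a continuous feature space. With $(\mathbf Y,\mathbf X)$ denoting $n$ i.i.d. copies of $(Y,X)$, the associated coding problem asks for
$$I_n(R):=\sup\{I(\mathbf Y;f(\mathbf X)) : f\text{ measurable, with at most }e^{nR}\text{ values}\}.\tag{1}$$
Its single-letter counterpart is
$$S_{\rm IB}(R):=\sup\{I(Y;U): Y-X-U,\ I(X;U)\le R\}.\tag{2}$$
For finite alphabets, $I_n(R)=nS_{\rm IB}(R)+o(n)$ is classical [3], [4]. Pichler and Koliander [2] extended this to arbitrary alphabets. Their quantization argument gives no estimate of the error term.

Several finer results are available. There are one-shot and variable-length bounds [5]–[7] and error exponents [8]. For additive distortion measures, the fixed-rate redundancy is known up to $o(\log n)$ on finite alphabets [9], and the achievability part extends to abstract alphabets [10]. Recent work determines the logarithmic coefficient of the redundancy on general alphabets [11], and the excess-distortion expansion up to $O(1)$ [12]. Converses for additive distortion do not apply directly to (1), because the law of $\mathbf Y$ given $f(\mathbf X)$ need not be a product.

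None of these works determines a constant term. At that order, random coding and volume arguments give different answers, as they already do in Zador's bounds [13]. Hoehner and Kur [14] closed a gap of this kind for antipodal coverings of a sphere by subexponentially many caps.

We determine $I_n(R)$ up to $o(1)$ nats for a finite target, under the positivity assumption (3), at every rate that is regular in the sense of Def. 1. The optimum is approached by codebooks with independent entries. The theorem of [2] needs none of these assumptions, so we sharpen it on a subclass of sources. We assume no smoothness, symmetry or Gaussianity, and Prop. 4 is a density statement for this subclass.

The converse has two parts. A single quantization cell is analyzed by conditioning on all target letters but one. This is a discrete counterpart of the estimation-theoretic converses for Gaussian sources [15]. The interaction between cells is controlled by resampling a few source letters, an idea borrowed from the study of extremal processes [17].

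## II. Main Result

Logarithms are natural. Let $X$ have law $P$ on a measurable space $\mathcal S_X$. Throughout, we assume
$$|\mathcal S_Y|<\infty,\qquad W(y|x):=\Pr(Y=y|X=x)\ge w_0>0.\tag{3}$$
For a distribution $q$ on $\mathcal S_Y$, put $d(x,q):=D(W(\cdot|x)\|q)$.

**Definition 1.** A rate $R>0$ is *regular with slope* $\lambda\in(0,1)$ if there is a finite-valued $U$ with $Y-X-U$ and $I(X;U)=R$ that has the following properties. Here $\pi_u:=\Pr(U=u)>0$, and $P_u$, $q_u$ are the laws of $X$, $Y$ given $U=u$.

1. With a normalizing function $z$, we have $\Pr(U=u|X=x)=\pi_ue^{-d(x,q_u)/\lambda}/z(x)$. Moreover, $\Lambda(q):=E[e^{-d(X,q)/\lambda}/z(X)]\le1$ for all $q$, with equality only at the $q_u$.
2. For every $u$, the squared maximal correlation of $X$ and $Y$ given $U=u$ is less than $\lambda$.
3. The measures $P_u$ are linearly independent.
4. The random vector $\Pr(U=\cdot\,|X)$ is not concentrated on a finite set.

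*Remark 1.* Without its equality clause, part 1 is the Kuhn–Tucker condition for maximizing $I(Y;U)-\lambda I(X;U)$. The strict conditions in parts 1 and 2 exclude the phase transitions at which a value of $U$ appears or splits (cf. [25]). If the support of $W(\cdot|X)$ has nonempty interior in the simplex, parts 3 and 4 hold as soon as the $q_u$ are distinct. This is because distinct exponential functions are linearly independent on open sets.

Let
$$a(x,u):=\log\frac{dP_u}{dP}(x),\qquad \bar a:=a-R,\qquad \sigma^2:=E\operatorname{Var}(a(X,U)|U).$$
The function $a$ is bounded. Since $R>0$, it is a function of neither $x$ alone nor $u$ alone. In particular $\sigma>0$.

We use the following finite-dimensional spaces of bounded, centered functions, with the $L^2$ inner product of $(Y,X,U)$:

- $\mathcal V_U$ consists of the centered functions of $u$.
- $\mathcal V'$ consists of the functions $h(y,u)$ with $E[h|U]=0$.
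- $\mathcal V$ is spanned by $\mathcal V_U$, $\bar a$, the functions $E[h|X,U]$ with $h\in\mathcal V'$, and the conditional expectations of all of these given $X$.

Conditioning on $X$ and on $U$ defines orthogonal projections $\Pi_X,\Pi_U$ of $\mathcal V$. Put $\mathcal V_X:=\Pi_X\mathcal V$, $\mathcal V_1:=\mathcal V\ominus\mathcal V_U$, and $\mathcal V_0:=\mathcal V_1\cap\bar a^\perp$. Define $T\colon\mathcal V\to\mathcal V'$ and $N\colon\mathcal V\to\mathcal V$ by
$$T\phi:=E[\phi|Y,U]-E[\phi|U],\qquad N:=I-\Pi_U-T^*T/\lambda .$$
By part 2 of Def. 1, $\|T\|^2<\lambda$. Hence $N$ vanishes on $\mathcal V_U$ and is positive definite on $\mathcal V_1$.

**Definition 2.** A pair $(K,\Sigma)$ of symmetric operators on $\mathcal V$ is *admissible* if $0\preceq K\preceq\Sigma$, the range of $K$ is $\mathcal V_0$, and $\Sigma\bar a=0$. For such a pair let
$$\Psi(K,\Sigma):=\operatorname{tr}(N\Sigma)-\log\det(eK)+\frac{\operatorname{tr}(TT^*)+\log\det(I-TT^*+TKT^*)}{\lambda},\tag{4}$$
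where the first determinant is taken on $\mathcal V_0$. Let $\Psi^*$ be the infimum of $\Psi$ over the admissible pairs with $\Pi_X\Sigma\Pi_X=\Pi_X$.

**Theorem 3.** Assume (3), and let $R$ be regular with slope $\lambda$. Then $\Psi^*$ is finite and
$$I_n(R)=nS_{\rm IB}(R)-\frac\lambda2\log(2\pi\sigma^2n)+\lambda\gamma-\frac\lambda2\Psi^*+o(1),\tag{5}$$
where $\gamma=0.577\ldots$ is Euler's constant.

The next statement, proved in Appendix D, shows that regularity can be obtained by a small perturbation.

**Proposition 4.** Assume (3), and let the support of $W(\cdot|X)$ have nonempty interior in the simplex. Let $\lambda\in(0,1)$ satisfy $S_{\rm IB}(r)>\lambda r$ for some $r$. Then for every $\varepsilon>0$ there is a law $P'$ with $|dP'/dP-1|\le\varepsilon$ such that the source $(P',W)$ has a regular rate with slope $\lambda$.

## III. Preliminaries

We fix a regular rate and write $S:=I(Y;U)$ and $c_n:=\frac12[\log(2\pi\sigma^2n)+\Psi^*]$. The letters $c,C$ denote positive constants independent of $n$. For measures, $\|\cdot\|$ is the total variation norm.

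We use the Donsker–Varadhan (DV) inequality $E_Qh\le D(Q\|\nu)+\log E_\nu e^h$. We also use Shearer's inequality: if $\nu$ is a product measure and the random set $\mathcal I$ contains each index with probability at most $p$, then $E\,D(Q_{\mathcal I}\|\nu_{\mathcal I})\le pD(Q\|\nu)$.

### A. Scores

For $\mathbf u\in\mathcal S_U^n$, let $P_{\mathbf u}$ and $q_{\mathbf u}$ be the corresponding product measures, and let $a(\mathbf x,\mathbf u):=\sum_ia(x_i,u_i)$. The *score* of a positive distribution $q$ on $\mathcal S_Y^n$ is
$$\begin{aligned}\psi_q(\mathbf x)&:=-\tfrac1\lambda D(W^n(\cdot|\mathbf x)\|q)-\sum_i\log z(x_i)\\&=a(\mathbf x,\mathbf u)+\tfrac1\lambda E\Big[\log\frac{q}{q_{\mathbf u}}(\mathbf Y)\,\Big|\,\mathbf X=\mathbf x\Big].\end{aligned}\tag{6}$$
The second form holds for every $\mathbf u$.

Let $M$ be finite-valued with $\mathbf Y-\mathbf X-M$. Since $S-\lambda R=I(X;Y)+\lambda E\log z(X)$, any distributions $q^{(m)}$ satisfy
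$$I(\mathbf Y;M)\ge n(S-\lambda R)+\lambda E\psi_{q^{(M)}}(\mathbf X).\tag{7}$$
Equality holds if $q^{(m)}$ is the law of $\mathbf Y$ given $M=m$.

For a law $Q$ on $\mathcal S_X^n$ with $D(Q\|P^n)<\infty$, define
$$F(Q):=D(Q\|P^n)-E_Q\psi_{QW^n}=D(Q\|P_{\mathbf u})-\tfrac1\lambda D(QW^n\|q_{\mathbf u}).\tag{8}$$
Then, with $Q_m$ the law of $\mathbf X$ given $M=m$,
$$E_Q\psi_q\le D(Q\|P^n)-F(Q)\quad\text{for all }q,\tag{9}$$
$$I(\mathbf Y;M)-\lambda I(\mathbf X;M)=n(S-\lambda R)-\lambda EF(Q_M).\tag{10}$$

**Lemma 5.** For $n=1$ we have $F(p)\ge c\min_uD(p\|P_u)$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that $\|p-P_u\|\le\delta$ implies, for all $h\in\mathcal V_1$,
$$F(p)\ge(1-\varepsilon)\Big[\int (Nh)(\cdot,u)\,dp-\frac12\int (h\cdot Nh)(\cdot,u)\,dP_u\Big].\tag{11}$$

*Proof.* Let $\|p-P_u\|\le\delta$. In the space $\{\phi(\cdot,u):\phi\in\mathcal V_1\}\subset L^2(P_u)$, let $k$ represent integration against $p$. Then $\sup|k|=O(\delta)$, and DV gives $D(p\|P_u)\ge(1-O(\delta))|k|^2/2$.

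This space contains the functions $W(y|\cdot)-q_u(y)$. Hence $pW/q_u-1=T_uk:=E[k|Y,U=u]$, and $D(pW\|q_u)=(1+O(\delta))|T_uk|^2/2$. Since $\|T_u\|^2<\lambda$, we obtain for small $\delta$
$$F(p)\ge cD(p\|P_u),\qquad 2F(p)\ge(1-O(\delta))\big(|k|^2-|T_uk|^2/\lambda\big).$$
Bounding this positive quadratic form by its tangent at $h(\cdot,u)$ gives (11).

For general $p$, put $q=pW$ and $dP^q=e^{\psi_q}dP/\Lambda(q)$. Then $F(p)=D(p\|P^q)-\log\Lambda(q)$. By part 1 of Def. 1, compactness of $\{q\ge w_0\}$ and Pinsker's inequality, $F\ge c$ outside the $\delta$-neighborhoods of the $P_u$. There, (8) gives $D(p\|P_u)\le F(p)+C\le C'F(p)$. ∎

Let $\mathbf X\sim Q$, and let $\mathbf Y$ be its output under $W^n$. Write $\mathbf Y_{-i}$ for $\mathbf Y$ without its $i$-th letter. Denote the laws of $X_i$ given $X^{i-1}$, given $\mathbf Y_{-i}$, and given $\mathbf Y$ by $\tilde p_i$, $p_i$, and $r_i$. The conditional total correlation and the dual total correlation [23] are
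$$\mathrm{TC}:=E\,D\big(Q_{\mathbf X|\mathbf Y}\,\big\|\textstyle\bigotimes_ir_i\big)\ge0,\qquad \mathrm{DTC}:=H(\mathbf Y)-\sum_iH(Y_i|\mathbf Y_{-i})\ge0.$$

**Lemma 6.** We have
$$F(Q)=\sum_iEF(\tilde p_i)+\frac1\lambda\sum_iE\,D(\tilde p_iW\|Q_{Y_i|Y^{i-1}}),\tag{12}$$
$$F(Q)=\sum_iEF(p_i)+\mathrm{TC}+\frac{1-\lambda}\lambda\,\mathrm{DTC}.\tag{13}$$

*Proof.* Identity (12) is the chain rule applied to both terms of (8).

For (13), fix $\mathbf u$. Let $r_i^*$ be the posterior of $P_{u_i}$ given the output $Y_i$, and put $D_{\mathbf Y}:=D(Q_{\mathbf X|\mathbf Y}\|\bigotimes_ir_i^*)$. The chain rule gives
$$F(Q)=ED_{\mathbf Y}-\tfrac{1-\lambda}\lambda D(QW^n\|q_{\mathbf u}).$$
Insert $ED_{\mathbf Y}=\mathrm{TC}+\sum_iED(r_i\|r_i^*)$ and $D(QW^n\|q_{\mathbf u})=\sum_iED(p_iW\|q_{u_i})-\mathrm{DTC}$. Then apply the displayed formula with $n=1$ to each $p_i$. ∎

Thus $F\ge0$. By (9) and the Gibbs variational principle, $E_{P^n}e^{\psi_q}\le1$. By (10) with $n=1$, applied to finite quantizations of any auxiliary variable, $S=S_{\rm IB}(R)$.

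### B. Empirical vectors

Define $\Xi=\Xi(\mathbf x,\mathbf u)\in\mathcal V$ and $\xi'=\xi'(\mathbf y,\mathbf u)\in\mathcal V'$ by
$$\langle\Xi,\phi\rangle=n^{-1/2}\sum_i\phi(x_i,u_i),\qquad\langle\xi',h\rangle=n^{-1/2}\sum_ih(y_i,u_i).$$
Put $G:=\Pi_X\Xi$, $\eta:=\Pi_U\Xi$, $\xi:=\Xi-\eta$, and $Z:=\xi'-T\xi$.

The vector $G$ depends only on $\mathbf x$ and has identity covariance under $P^n$. The vector $\eta$ depends only on $\mathbf u$. Given $\mathbf X$, the noise $Z$ is a normalized sum of independent, bounded, centered vectors. By part 3 of Def. 1, $\Pi_X$ is injective on $\mathcal V_U$, so $|\Xi|\le C(|\xi|+|G|)$.

For bounded $\chi$, the inequalities of Hoeffding and DV give
$$E_Q\Big|\sum_i\Big(\chi(X_i,u_i)-\int\chi(\cdot,u_i)\,dP_{u_i}\Big)\Big|^2\le Cn\big(1+D(Q\|P_{\mathb u})\big).\tag{14}$$

Write $\Omega':=I-TT^*$ on $\mathcal V'$ and $\Omega:=I-T^*T$ on $\mathcal V_1$. Then $\det\Omega=\det\Omega'$. With $T_0:=T|_{\mathcal V_0}$, let
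$$\Gamma(K):=(K^{-1}+T_0^*\Omega'^{-1}T_0)^{-1}.$$
This is the error covariance of the best linear estimate of a signal with covariance $K$, observed through $T$ in noise of covariance $\Omega'$. It is therefore concave in $K$. Every $0\prec\Gamma\preceq\Gamma(K')$ equals $\Gamma(K)$ for some $K\preceq K'$. For $\Gamma=\Gamma(K)$, the Woodbury and Sylvester identities give
$$J:=\Omega'^{-1}-\Omega'^{-1}T\Gamma T^*\Omega'^{-1}=(\Omega'+TKT^*)^{-1},\tag{15}$$
$$\Psi(K,\Sigma)=\operatorname{tr}(N\Sigma)+\tfrac1\lambda\operatorname{tr}(TT^*)+\log\frac{\det\Omega}{\det(e\Gamma)}-\tfrac{1-\lambda}\lambda\log\det J.\tag{16}$$

**Lemma 7.** The value $\Psi^*$ is finite. There is a symmetric operator $\Theta=\Pi_X\Theta\Pi_X$ such that all admissible pairs satisfy
$$\Psi(K,\Sigma)+\operatorname{tr}(\Theta\Sigma)-\operatorname{tr}\Theta\ge\Psi^*.\tag{17}$$
For every $\varepsilon>0$, the form $N+\Theta+\varepsilon\Pi_X$ is positive definite on $\bar a^\perp$.

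*Proof.* Since $\operatorname{tr}(N\Sigma)\ge c\operatorname{tr}K$, the function $\Psi$ is bounded below. Since $\bar a\notin\mathcal V_X$, the map $\Pi_X\colon\bar a^\perp\to\mathcal V_X$ is onto. So every positive definite value of $\Pi_X\Sigma\Pi_X$ occurs, even with $\Sigma$ positive definite on $\bar a^\perp$.

By (16), $\Psi$ is convex in $(\Gamma,\Sigma)$. The admissible pairs form a convex set in these variables, by the properties of $\Gamma(\cdot)$ above. The infimum of $\Psi$ is thus a convex function of $\Pi_X\Sigma\Pi_X$ that is finite near $\Pi_X$. Let $-\Theta$ be a subgradient there. This gives (17).

Adding $tvv^*$ to $\Sigma$, with $v\perp\bar a$ and $t\to\infty$, shows that $N+\Theta\succeq0$ on $\bar a^\perp$. A null vector $v\in\bar a^\perp$ of the form $N+\Theta+\varepsilon\Pi_X$ therefore has $\Pi_Xv=0$ and $v\in\mathcal V_U$. Hence $v=0$. ∎

### C. Three probabilistic tools

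The following lemmas are proved in the Appendix. The first is a variant of Stone's local limit theorem [21].

**Lemma 8.** For each $n$, let $(\ell_i,\phi_i)_{i\le n}$ be independent in $\mathbb R\times\mathbb R^d$, with $|\phi_i|\le C$. Put $L_n=\sum_i\ell_i$ and $\xi_n=n^{-1/2}\sum_i\phi_i$. Suppose that $(L_n/\sqrt n,\xi_n)$ converges in law to a Gaussian pair $(L_\infty,\xi_\infty)$. Suppose also that for every $t_0$ there is $c>0$ such that, for large $n$,
$$\sum_i\big(1-|Ee^{{\rm i}t\ell_i}|^2\big)\ge cnt^2\qquad(|t|\le t_0).\tag{18}$$
Then $\sup_s\Pr(s\le L_n\le s+1)=O(n^{-1/2})$. If $s_n/\sqrt n\to s$, the measures $\sqrt n\Pr((L_n-s_n,\xi_n)\in\cdot)$ converge vaguely to
$$p_{L_\infty}(s)\,d\ell\otimes\Pr(\xi_\infty\in\cdot\,|L_\infty=s),$$
where $p_{L_\infty}$ is the density of $L_\infty$. For $s=\pm\infty$ the limit is zero.

**Lemma 9.** If $\nu$ is a product measure and $|f_i|,|g_i|\le1$, then
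$$\sum_{i\ne j}\operatorname{Cov}_Q\big(f_i(X_i),g_j(X_j)\big)^2\le C\big(1+D(Q\|\nu)\big)^2.$$

The third is a one-sided relative of Šidák's inequality [18]. Closely related inequalities for centered sets and functions appear in [19], [20].

**Lemma 10.** For every $\kappa>0$ there is $p_0>0$ with the following property. If $N_1,\dots,N_k$ are jointly Gaussian with positive variances and $p_j:=\Pr(N_j>t_j)\le p_0$ for all $j$, then
$$\Pr(N_j\le t_j\text{ for all }j)\ge\exp\Big(-(1+\kappa)\sum_jp_j\Big).$$

## IV. Proof of $I_n(R)\ge nS-\lambda(c_n-\gamma)-o(1)$

**Proposition 11.** Let $(K,\Sigma)$ be admissible, with $\Pi_X\Sigma\Pi_X=\Pi_X$ and $\Sigma-K$ positive definite on $\bar a^\perp$. Then
$$I_n(R)\ge nS-\tfrac\lambda2\big[\log(2\pi\sigma^2n)-2\gamma+\Psi(K,\Sigma)\big]-o(1).$$

*Remark 2.* In the construction, $K$ is the covariance of the joint type within a cell, and $\Sigma$ is its overall covariance. The condition $\Sigma\bar a=0$ expresses the fixed rate. The condition on $\Pi_X\Sigma\Pi_X$ says that the cells must reproduce the type fluctuations of the source.

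*Proof.* **Step 1: a Gaussian model.** With independent Gaussian terms, let
$$\mu\sim\mathcal N(0,\Sigma-K),\qquad\Xi_*=\mu+\mathcal N(0,K),\qquad\xi'_*=T\Xi_*+\mathcal N(0,\Omega').$$
The vector $\eta_*:=\Pi_U\mu=\Pi_U\Xi_*$ is nondegenerate on $\mathcal V_U$, because $\bar a\notin\mathcal V_U$. The residual $\zeta:=\mu-E[\mu|\eta_*]$ is independent of $\eta_*$, and $\mu=\mu(\eta_*,\zeta)$ is linear.

Let $\alpha$ and $\beta(\cdot,\mu)$ be the log-densities of $\eta_*$ and of $\mathcal N(T\mu,\Omega'+TKT^*)$ with respect to the standard Gaussian measures. Let $\alpha_L,\beta_L$ be their truncations to $[-L,L]$. The standard Gaussian means of $e^{\alpha_L}$ and $e^{\beta_L}$ are at most $1+e^{-L}$. For fixed $(\Xi,\zeta)$ put
$$B(\Xi,\zeta):=E\,\beta_L\big(T\Xi+\mathcal N(0,\Omega'),\ \mu(\Pi_U\Xi,\zeta)\big).$$

For $g\in\mathcal V_X$, take $\Xi\sim\mathcal N(g,I-\Pi_X)$ independent of $\zeta$. Let $\mathsf m_g$ be the law of $(\Xi,\zeta)$ given $\langle\bar a,\Xi\rangle=0$, multiplied by the density of $\langle\bar a,\Xi\rangle$ at $0$. Define
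$$\mathcal Z_L(g):=\int e^{\alpha_L(\eta)+B/\lambda}\,d\mathsf m_g.$$

Let $\mathsf m$ be the average of $\mathsf m_g$ over a standard Gaussian $g$. In the coordinates $\eta$, $\zeta$ and the $\mathcal V_0$-component of $\Xi$, the measure $\mathsf m$ has density
$$(2\pi\sigma^2)^{-1/2}(2\pi)^{-\dim\mathcal V_0/2}e^{-|\xi|^2/2}.$$
The reference measure here is the product of the standard Gaussian law, the law of $\zeta$, and Lebesgue measure. The law $\mathsf P$ of $(\Xi_*,\zeta)$ therefore satisfies, with $\xi_*=\Xi_*-\eta_*$,
$$E\log\frac{d\mathsf P}{d\mathsf m}=E\alpha(\eta_*)+\tfrac12\big[\log(2\pi\sigma^2)+E|\xi_*|^2-\log\det(eK)\big].$$
Also,
$$2E\beta(\xi'_*,\mu)=E|T\xi_*|^2-\operatorname{tr}(TT^*)-\log\det(\Omega'+TKT^*).$$
The vector $G_*=\Pi_X\Xi_*$ is standard Gaussian. Applying DV conditionally on it yields
$$\liminf_{L\to\infty}E\log\mathcal Z_L(G_*)\ge-\tfrac12\big[\log(2\pi\sigma^2)+\Psi(K,\Sigma)\big].\tag{19}$$

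**Step 2: the codebook.** Fix $L$. Draw $\mathbf u$ with probability proportional to $e^{\alpha_L(\eta(\mathbf u))}\prod_i\pi_{u_i}$, draw $\zeta$ independently, and set
$$q(\mathbf y)\propto q_{\mathbf u}(\mathbf y)\exp\beta_L\big(\xi'(\mathbf y,\mathbf u),\mu(\eta(\mathbf u),\zeta)\big).$$
By (6), $\psi_q=a(\cdot,\mathbf u)+B_n/\lambda$ with $|B_n|\le2L$. Take $\lfloor e^{nR}\rfloor$ independent copies $q^{(m)}$, and let $f$ select the largest score. Define
$$\mathcal E(\mathbf x):=\max_m\psi_{q^{(m)}}(\mathbf x)-nR+\tfrac12\log n,$$
$$\omega_n(t):=\lfloor e^{nR}\rfloor\Pr\big(\psi_q(\mathbf x)>nR-\tfrac12\log n+t\big).$$
Then $\Pr(\mathcal E(\mathbf x)\le t)\le e^{-\omega_n(t)}$ and $|\mathcal E|\le Cn$.

Choose sets $\mathcal T_n$ of probability $1-o(1/n)$ on which $|G|\le\log n$ and the empirical law of the vectors $W(\cdot|x_i)$ converges weakly, uniformly, to the law of $W(\cdot|X)$. All functions of $x$ used below are continuous functions of $W(\cdot|x)$.

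Fix $\mathbf x\in\mathcal T_n$ and change measure so that the $u_i$ are independent with laws $\Pr(U=\cdot\,|x_i)$. Denote the resulting expectation by $\tilde E$. With $\ell:=a(\mathbf x,\mathbf u)-nR+\frac12\log n$,
$$\omega_n(t)\ge\frac{1-o(1)}{1+e^{-L}}\,\sqrt n\,\tilde E\big[e^{-\ell+\alpha_L(\eta)};\ \ell+B_n/\lambda>t\big].$$

By part 4 of Def. 1, some difference $a(X,u)-a(X,u')$ has infinite, bounded support. Hence $t^{-2}E[1-|E[e^{{\rm i}ta}|X]|^2]$ is positive for $t\neq0$ and extends continuously to a positive value at $0$. So (18) holds for the summands $\bar a(x_i,u_i)$.

The central limit theorem for $\xi'$ gives $B_n\ge B(\Xi,\zeta)-e^{-L}-o(1)$, uniformly for bounded $(\Xi,\zeta)$, provided the covariance of $Z$ tends to $\Omega'$. By Hoeffding's inequality this holds outside an event of probability $o(n^{-1/2})$. Along any sequence $\mathbf x\in\mathcal T_n$ with $G\to g$, Lem. 8 now gives
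$$\liminf\omega_n(t)\ge e^{-t-\delta_L}\mathcal Z_L(g),\qquad\delta_L:=(1+1/\lambda)e^{-L}.\tag{20}$$

**Step 3: the lower tail.** For $\mathbf x\in\mathcal T_n$ and $|t|\le\log^3n$ we claim
$$\omega_n(t)\ge ce^{-t-C|G|^2}.\tag{21}$$
Under $\tilde E$, the mean of $\ell$ is $\sqrt n\langle\bar a,G\rangle+\frac12\log n$ and its variance is of order $n$. Tilting each letter by $e^{\tau a(x_i,u_i)}$, for some $|\tau|\le C(1+|G|)/\sqrt n$, moves the mean to $t+2L/\lambda$.

Since $\tau\to0$, Lem. 8 applies to the tilted, centered summands. It shows that $\{0<\ell-t-2L/\lambda<1\}$ has tilted probability at least $c/\sqrt n$. On this event, undoing the tilt costs a factor of at least $e^{-C(1+|G|^2)}$. This proves (21).

By (21) and $|\mathcal E|\le Cn$, the codebook average of $\mathcal E(\mathbf x)$ is at least $-C(1+|G|^2)$ on $\mathcal T_n$. For bounded $G$, the negative part of $\mathcal E(\mathbf x)$ is uniformly integrable. The distribution function $e^{-e^{-t}}$ has mean $\gamma$, and $|G|^2$ is uniformly integrable. Hence (20) and Fatou's lemma give
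$$\liminf E\mathcal E(\mathbf X)\ge\gamma+E\log\mathcal Z_L(G_*)-\delta_L.$$
Now use (7), let $L\to\infty$, and apply (19). ∎

To finish, let $\Sigma_0$ satisfy the constraints of Def. 2 and be positive definite on $\bar a^\perp$. For any pair $(K,\Sigma)$ in the infimum defining $\Psi^*$, apply Prop. 11 to $((1-s)K,(1-s)\Sigma+s\Sigma_0)$ and let $s\to0$. This proves the lower bound in (5).

## V. Proof of $I_n(R)\le nS-\lambda(c_n-\gamma)+o(1)$

### A. A single cell

Let
$$\mathcal D(\mathbf u):=\{\mathbf x:\ |a(\mathbf x,\mathbf u)-nR|\le n^{1/4},\ |\Xi(\mathbf x,\mathbf u)|\le n^{1/4}\}.$$

**Proposition 12.** Fix $L$. Let $A\subseteq\mathcal D(\mathbf u)$ satisfy $P^n(A)\ge e^{-nR-2n^{1/4}}$, and let $Q=P^n(\cdot|A)$. The following hold uniformly in $A$ and $\mathbf u$.

(a) If $|\Xi-v|\le L$ on $A$ for some $v\in\mathcal V$, then
$$2F(Q)\ge\log n+(1-o(1))\langle v,Nv\rangle-C(1+|v|).$$

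(b) If $|\Xi|\le L$ on $A$, then
$$2F(Q)+E_Q\langle G,\Theta G\rangle-\operatorname{tr}\Theta\ge2c_n-2-o(1).$$

*Remark 3.* Nothing is assumed about the shape of $A$. We bound the three nonnegative terms of (13) separately in terms of second moments, and the bounds add up to (16).

*Proof.* It suffices to consider an arbitrary sequence of pairs $(A,\mathbf u)$. The type of $\mathbf u$ tends to $\pi$, and $dQ/dP_{\mathbf u}\le e^{3n^{1/4}}$. In the notation of Lem. 6, this gives $D_{\mathbf Y}\le3n^{1/4}+\log(q_{\mathbf u}/QW^n)(\mathbf Y)$. The laws $p_i$ and $P_{u_i}$ arise from $r_i$ and $r_i^*$ by dividing by $W(Y_i|\cdot)$ and normalizing. Therefore
$$\Pr(D_{\mathbf Y}>3n^{1/4}+t)\le e^{-t},\qquad\sum_i\|p_i-P_{u_i}\|^2\le C\sum_iD(r_i\|r_i^*)\le CD_{\mathbf Y}.\tag{22}$$
By (14), $EZZ^*\to\Omega'$.

**Step 1: linearization.** Let $\hat\xi:=E[\xi|\mathbf Y]$. Define $b\in\mathcal V_1$ by $\langle b,\phi\rangle=n^{-1/2}\sum_i\int\phi(\cdot,u_i)\,dp_i$ for $\phi\in\mathcal V_1$, and put $\rho:=\xi'-Tb$. We claim that
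$$\hat\xi-b-T^*\rho\to0\quad\text{in }L^2.\tag{23}$$

Fix $\phi\in\mathcal V_1$ and set
$$k_{iy}(x):=W(y|x)\big(\phi(x,u_i)-(T\phi)(y,u_i)\big),$$
$$\delta_{iy}:=\int k_{iy}\,dp_i,\qquad z_{iy}:=\frac{\mathbb 1\{Y_i=y\}}{W(y|X_i)}-1.$$
Bayes' rule gives $E[z_{iy}|\mathbf Y]=\mathbb 1\{Y_i=y\}/p_iW(y)-1$, and then
$$\langle\hat\xi-b-T^*\rho,\phi\rangle=n^{-1/2}\sum_yE\Big[\sum_i\delta_{iy}z_{iy}\,\Big|\,\mathbf Y\Big].$$

Fix $y$ and drop it from the notation. Since $\int k_i\,dP_{u_i}=0$, (22) gives $\sum_i\delta_i^2\le CD_{\mathbf Y}$.

For $i\ne j$, let $\delta_i^j$ be the mean of $k_i(X_i)$ given all letters of $\mathbf Y$ except $Y_i,Y_j$. The variable $\delta_i$ does not depend on $Y_i$, and $E[z_i|\mathbf X,\mathbf Y_{-i}]=0$. Hence
$$E[\delta_i\delta_jz_iz_j]=E[(\delta_i-\delta_i^j)(\delta_j-\delta_j^i)z_iz_j].$$
With $g_i:=1/W(Y_i|X_i)\in[1,1/w_0]$, we have
$$\delta_i=\frac{E[k_ig_i|\mathbf Y]}{E[g_i|\mathbf Y]},\qquad\delta_i^j=\frac{E[k_ig_ig_j|\mathbf Y]}{E[g_ig_j|\mathbf Y]}.$$
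It follows that $|\delta_i-\delta_i^j|\le C|\operatorname{Cov}(k_ig_i,g_j|\mathbf Y)|+C|\operatorname{Cov}(g_i,g_j|\mathbf Y)|$. Lem. 9 and (22) now give
$$E\Big(\sum_i\delta_iz_i\Big)^2\le CE(1+D_{\mathbf Y})^2=O(\sqrt n),$$
which proves (23).

Applying $T$ to (23), we obtain
$$\Omega'\rho-E[Z|\mathbf Y]\to0\quad\text{in }L^2.\tag{24}$$
In particular, $|\rho|^2$ is uniformly integrable.

**Step 2: the single-letter terms.** Apply (11) to each $p_i$ with $h=b/\sqrt n$. By (22), its hypothesis fails for at most $CD_{\mathbf Y}/\delta^2$ indices, and $|b|^2\le CD_{\mathbf Y}$. For those indices use $F\ge0$ instead. The expected total error is $O(ED_{\mathbf Y}^{3/2}/\sqrt n)=o(1)$. Since $\varepsilon$ in (11) is arbitrary,
$$2\sum_iEF(p_i)\ge(1-o(1))E\langle b,Nb\rangle-o(1).\tag{25}$$

**Step 3: the total correlation.** Call $\mathbf y$ *typical* if $D_{\mathbf y}\le4n^{1/4}$ and $|\xi'|\le2n^{1/4}$. This has probability $1-O(n^{-1/2})$. Atypical outputs contribute a nonnegative amount to TC, so it suffices to treat an arbitrary sequence of typical $\mathbf y$.

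The posterior $Q_{\mathbf X|\mathbf y}$ is $\bigotimes_iP_{X|Y=y_i}$ conditioned on $A$. On $A$, its log-density with respect to $\bigotimes_ir_i$ is therefore a constant plus $\sum_i\ell_i$, where
$$\ell_i:=-a(X_i,u_i)-\log\frac{dr_i}{dr_i^*}(X_i).$$
Write this log-density as $\frac12\log n+\ell$, and use the same formula to define $\ell$ outside $A$.

We check the hypotheses of Lem. 8 under $\bigotimes_ir_i$.

- For all but $o(n)$ indices, $D(r_i\|r_i^*)\le n^{-1/2}$. Hence $\xi-\hat\xi$ converges in law to $\mathcal N(0,\Omega)$.
- We have $E|\sum_i\log(dr_i/dr_i^*)|\le D_{\mathbf y}+2$. Up to a constant, $n^{-1/2}\sum_i\ell_i$ thus equals $-\langle\bar a,\xi-\hat\xi\rangle+o_P(1)$.
- By part 4 of Def. 1, some $a(X,u)$ is nonlattice. For a positive fraction of the indices, the law of $\ell_i$ is thus weakly close to a fixed nonlattice law.

The last point gives (18). For small $t$, write $1-|Ee^{{\rm i}t\ell_i}|^2=E[1-\cos t(\ell_i-\ell_i')]$ with an independent copy $\ell_i'$, and restrict to $c\le|\ell_i-\ell_i'|\le C$. For the other $t$, use locally uniform convergence of characteristic functions.

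The first conclusion of Lem. 8 gives
$$Q(\ell\le t|\mathbf y)\le\sqrt n\,E_{\otimes r_i}[e^\ell;\ \ell\le t]\le Ce^t.\tag{26}$$
Hence $2\,\mathrm{TC}\ge\log n-C$. In case (a), (23) shows that $b-(I-\Pi_U)v$ is bounded in $L^2$. Together with (13) and (25), this proves (a).

For (b), pass to a subsequence along which $E\Xi\Xi^*\to\Sigma$, $\operatorname{Cov}\Xi\to K'$, and $E\operatorname{Cov}(\Xi|\mathbf Y)\to\Gamma$. On $A$, the vector $\eta$ is constant and $|\langle\bar a,\Xi\rangle|\le n^{-1/4}$. So $\Sigma\bar a=0$, and $K'$ and $\Gamma$ are supported on $\mathcal V_0$.

Let $H$ be positive definite on $\mathcal V_1$, with compression $H_0$ to $\mathcal V_0$. Put
$$\varphi:=\tfrac12\langle\xi-\hat\xi,(\Omega^{-1}-H)(\xi-\hat\xi)\rangle.$$
On $A$ we have $|\xi-\hat\xi|\le2L$. We restrict to this event, change measure as in (26), and use the second conclusion of Lem. 8. The result is
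$$\limsup Q(\ell-\varphi\le t|\mathbf y)\le\kappa_He^t,\qquad\kappa_H:=(2\pi\sigma^2\det\Omega\,\det H_0)^{-1/2}.$$
Indeed, every subsequential limit is bounded by a Gaussian integral with precision $H$ over a translate of $\mathcal V_0$. That integral is largest on $\mathcal V_0$ itself.

A random variable whose distribution function is at most $\kappa_He^t$ has mean at least $-\log\kappa_H-1$. The bound (26) justifies passing to the limit. Average over $\mathbf y$ and optimize over $H$ to get
$$2\,\mathrm{TC}\ge\log(2\pi\sigma^2n)-2+\operatorname{tr}(\Omega^{-1}\Gamma)+\log\frac{\det\Omega}{\det(e\Gamma)}-o(1).\tag{27}$$

If $\Gamma$ is singular on $\mathcal V_0$, the same argument shows $2\,\mathrm{TC}-\log n\to\infty$, and (b) follows. Otherwise, comparison with linear estimation from $\xi'$ gives $\Gamma\preceq\Gamma(K')$. So $\Gamma=\Gamma(K)$ for some $K\preceq K'\preceq\Sigma$, and $(K,\Sigma)$ is admissible.

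**Step 4: the dual total correlation.** Since $Z-E[Z|\mathbf Y]=-T(\xi-\hat\xi)$, (24) shows that $E\rho\rho^*$ tends to the operator $J$ of (15). We claim that
$$2\,\mathrm{DTC}\ge\operatorname{tr}(J-I)-\log\det J-o(1).\tag{28}$$
This is a discrete analogue of a bound on the Gaussian log-Sobolev deficit [16].

Write $\xi'=n^{-1/2}\sum_ie_i$, with $e_i$ a function of $(Y_i,u_i)$. Then $\rho=n^{-1/2}\sum_i\rho_i$ with $\rho_i:=e_i-E[e_i|\mathbf Y_{-i}]$. By (22), $\frac1n\sum_iE\rho_i\rho_i^*\to I$.

Let $\mathcal H$ contain each index independently with probability $s$. For $i\in\mathcal H$, let $\bar q_i$ be the law of $Y_i$ given $\mathcal H$ and $\mathbf Y_{\mathcal H^c}$. Revealing the letters in random order gives
$$\mathrm{DTC}=\int_0^1\frac1s\,E\sum_{i\in\mathcal H}D(p_iW\|\bar q_i)\,ds.$$

Fix $s\in(0,1)$. Put $\rho^s:=n^{-1/2}\sum_{i\in\mathcal H}\rho_i$ and $\zeta^s:=n^{-1/2}\sum_{i\in\mathcal H}(e_i-E_{\bar q_i}e_i)$. Since $\rho_i$ is orthogonal to all functions of $\mathbf Y_{-i}$,
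$$E\rho^s\zeta^{s*}\to sI,\qquad E\rho^s\rho^{s*}\to J_s:=sI+s^2(J-I).$$

Let $h:=(J_s^{-1}-s^{-1}I)\rho^s$. For each realization of $h$, apply DV to the $i$-th divergence with the test function $\langle h,e_i-E_{\bar q_i}e_i\rangle/\sqrt n$. The linear terms sum to $\langle h,\zeta^s-\rho^s\rangle$.

The log-moment terms sum to at most $C|h|^2$, by Hoeffding's lemma. They also sum to $\frac s2|h|^2+o_P(1)$, because $\frac1nE\sum_{i\in\mathcal H}\|\bar q_i-q_{u_i}\|\to0$ by (22) and Jensen's inequality. Moreover, $|h|^2$ is uniformly integrable, since $\rho^s-s\rho$ has bounded fourth moments. Thus
$$\liminf E\sum_{i\in\mathcal H}D(p_iW\|\bar q_i)\ge\frac{s^2}2\operatorname{tr}\big[(J-I)^2(I+s(J-I))^{-1}\big].$$
Dividing by $s$, integrating and using Fatou's lemma proves (28).

**Step 5: summation.** Let $d':=\dim\mathcal V'$. We have the algebraic identity
$$|\xi|^2+\langle Z,\Omega'^{-1}Z\rangle=|\xi'|^2+\langle\xi-T^*\xi',\Omega^{-1}(\xi-T^*\xi')\rangle.$$
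By (23), $\hat\xi-T^*\xi'-\Omega b\to0$ in $L^2$. Also $E\langle\rho,\xi'\rangle\to d'$. Hence, up to $o(1)$,
$$\operatorname{tr}(\Omega^{-1}\Gamma)=E|\xi|^2-(E|\xi'|^2-d')-E|b|^2+E|Tb|^2,$$
$$\operatorname{tr}(J-I)=E|Tb|^2-(E|\xi'|^2-d'),\qquad E|\xi'|^2-d'=E|T\xi|^2-\operatorname{tr}(TT^*).$$
Insert (25), (27) and (28) into (13). All terms containing $b$ cancel, and (16) gives
$$2F(Q)\ge\log(2\pi\sigma^2n)-2+\Psi(K,\Sigma)-o(1).$$
Now (17) proves (b). ∎

From now on fix $\varepsilon>0$ and put
$$\theta(\mathbf x):=\tfrac12\big[\langle G,\Theta G\rangle-\operatorname{tr}\Theta+\varepsilon|G|^2\big].$$
Then $E_{P^n}\theta=\frac\varepsilon2\dim\mathcal V_X$.

**Corollary 13.** Let $|\log w+nR|\le n^{1/4}$ and $s:=\psi_q+\log w+c_n-\theta$. For fixed $t$, uniformly in $q,\mathbf u,w$,
$$E_{P^n}[(s-t)_+;\ \mathcal D(\mathbf u)]\le w(e^{-t}+o(1)).$$

*Proof.* Let $A\subseteq\mathcal D(\mathbf u)$ have probability $rw$, and let $Q=P^n(\cdot|A)$. Put $\beta_A:=F(Q)+E_Q\theta-c_n$. By (9),
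$$E[s-t;A]\le wr(-\log r-\beta_A-t)\le we^{-\beta_A-t-1}.$$
Split $\{s>t\}\cap\mathcal D(\mathbf u)$ into the part where $|\Xi|\le L$ and polynomially many further parts, on each of which $\Xi$ lies in a unit cube.

We always have $\beta_A\ge-C\sqrt n$. So the parts with $r<e^{-n^{1/4}}$ contribute $o(w)$ in total. Prop. 12 applies to all other parts.

For the central part, (b) gives $\beta_A\ge-1-o(1)$. For a cube containing a value $v$ of $\Xi$, we have $|\langle\bar a,v\rangle|\le n^{-1/4}$. Then (a) and Lem. 7 give $\beta_A\ge c|v|^2-C$, with constants independent of $L$. Sum over the cubes and let $L\to\infty$. ∎

### B. Attaching codewords to an arbitrary code

**Lemma 14.** Let $M_0=f(\mathbf X)$ take at most $e^{nR}$ values, with $I(\mathbf Y;M_0)\ge nS-\log n$. There are a finite-valued function $M$ of $\mathbf X$ and words $\mathbf u_m\in\mathcal S_U^n$ such that, with $w_m:=\Pr(M=m)$,
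$$I(\mathbf Y;M_0)\le nS-\lambda EF(Q_M)+o(1),\tag{29}$$
$$E|\log w_M+nR|+E|a(\mathbf X,\mathbf u_M)-nR|+ED(Q_M\|P_{\mathbf u_M})+E|\Xi(\mathbf X,\mathbf u_M)|^2=O(n^{1/8}).\tag{30}$$

*Proof.* By (10) and $F\ge0$, we have $EF(Q_{M_0})\le C\log n$ and $H(M_0)\ge nR-C\log n$. Let $\ell_0$ be the self-information of $M_0$. Since $E(\ell_0-nR)_+\le1$, it follows that $E|\ell_0-nR|\le C\log n$.

Apply (12) in each cell, and let $V_i$ be a value $u$ minimizing $D(\tilde p_i\|P_u)$. Then $V_i$ is a function of $(M_0,X^{i-1})$, and Lem. 5 gives $\sum_iED(\tilde p_i\|P_{V_i})\le C\log n$. This sum is the mean of $\ell_0-a(\mathbf X,\mathbf V)$. In each cell, that variable is a log-likelihood ratio between probability measures. Therefore $E|\ell_0-a(\mathbf X,\mathbf V)|\le C\log n$.

The second sum in (12) and Pinsker's inequality give
$$\sum_iE\|P_{Y_i|M_0,Y^{i-1}}-q_{V_i}\|^2\le C\log n.$$
The $q_u$ are distinct, so $\mathbf V$ can be guessed from $(M_0,\mathbf Y)$ with $O(\log n)$ expected letter errors. By Fano's inequality and concavity, $\sum_iH(V_i|M_0,\mathbf Y)\le C\log^2n$. Applying (10) and $F\ge0$ to $(M_0,\mathbf V)$ gives
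$$(1-\lambda)H(\mathbf V|M_0)\le\lambda EF(Q_{M_0})+H(\mathbf V|M_0,\mathbf Y)\le C\log^2n.$$

We now use a pinning argument (cf. [22]). Let $\mathcal I$ consist of $k=\lceil n^{9/10}\rceil$ independent uniform indices. By the chain rule and because conditioning reduces entropy, on average over $\mathcal I$,
$$\sum_iH(V_i|M_0,\mathbf V_{\mathcal I})\le\frac nkH(\mathbf V|M_0),\qquad H(\mathbf V_{\mathcal I}|M_0,\mathbf Y)\le\frac knC\log^2n.$$
Fix $\mathcal I$ for which both bounds hold up to a factor of $3$. Put $M:=(M_0,\mathbf V_{\mathcal I})$, and let $u_{m,i}$ be the most likely value of $V_i$ given $M=m$.

The second bound gives $I(\mathbf Y;M)=I(\mathbf Y;M_0)+H(M|M_0)-o(1)$. Together with (10), $H(M_0)\le nR$ and $\lambda<1$, this proves (29).

The error probability of the most likely value is at most the entropy. So the first bound shows that $\mathbf V$ and $\mathbf u_M$ differ in $O(n^{1/10}\log^2n)$ places on average. This and $H(M|M_0)\le C\log^2n$ control the first two terms of (30). The third term equals $-E[\log w_M+a(\mathbf X,\mathbf u_M)]$. The fourth follows from (14) and $|\Xi|\le C(|\xi|+|G|)$. ∎

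### C. Interaction between cells

Take a sequence of codes as in Lem. 14. Let $q^{(m)}:=Q_mW^n$ and
$$s_m:=\psi_{q^{(m)}}+\log w_m+c_n-\theta.$$
Put $\mathcal D_m:=\mathcal D(\mathbf u_m)$ if $|\log w_m+nR|\le n^{1/4}$, and $\mathcal D_m:=\varnothing$ otherwise. By (30), $\Pr(\mathbf X\notin\mathcal D_M)=O(n^{-1/8})$. Define
$$\nu_n(t):=\sum_mP^n(\mathcal D_m\cap\{s_m>t\}).$$
By Cor. 13 and monotonicity,
$$\int_t^\infty\nu_n\le e^{-t}+o(1),\qquad\nu_n(t)\le e^{1-t}+o(1).\tag{31}$$

**Proposition 15.** For all $t\in\mathbb R$ and $\delta>0$,
$$\Pr(s_M(\mathbf X)>t)\le1-e^{-\nu_n(t-\delta)}+o(1).$$

*Remark 4.* The union bound alone would lead to an upper bound with $1$ in place of $\gamma$. Prop. 15 says that the sets $\{s_m>t\}$ cover no more than independent sets would. Its proof needs arbitrarily small nonzero changes of $a(x,\cdot)$. This is why the argument does not extend to finite $\mathcal S_X$.

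*Proof.* **Step 1: constants.** Fix $\kappa>0$ and take $p_0$ from Lem. 10. Choose, in this order:

- $L_0$ with $e^{1-t-L_0}<\kappa$.
- $\tau\ge1$ such that a Gaussian variable with mean at most $t+L_0-\tau/4$ and variance at most $4\tau$ exceeds $t-\delta$ with probability at most $p_0$.
- $L_1$ such that any variable with mean at least $-2\tau$ and variance at most $4\tau$ is below $1-L_1$ with probability at most $\kappa$.
- $J_0:=2e^{1-t+L_1}/\kappa$ and $\kappa':=\min(\delta/4,\kappa/J_0)$.
- $\omega\le1/2$ such that the following holds in dimension at most $J_0$. If a sum of independent vectors with entries bounded by $\omega$ has coordinate variances at most $4\tau$, it is within Prokhorov distance $\kappa'$ of the Gaussian vector with the same mean and covariance. Lindeberg's theorem provides such an $\omega$.

**Step 2: small moves.** The support of the vector $a(X,\cdot)$ is compact and infinite, so it has an accumulation point. Hence there is a set $\mathcal A\subseteq\mathcal S_X$ of positive probability on which this vector is not a.s. constant and each of its entries varies by at most $\omega$.

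A *move* replaces $x\in\mathcal A$ by a fresh sample from $P(\cdot|\mathcal A)$ and leaves every other $x$ unchanged. Let $\Delta$ be the resulting change of $a(X,U)$, with $U$ held fixed. Then $|\Delta|\le\omega$, $Ee^\Delta=1$, and $v:=E\Delta^2>0$. Thus $-2v/3\le E\Delta\le-v/3$.

A *step* applies a move to a uniformly chosen coordinate. Put $k:=\lceil\tau/v\rceil$, which does not depend on $n$. Obtain $\mathbf X'$ from $\mathbf X$ by $k$ steps. By reversibility, $\mathbf X$ is also obtained from $\mathbf X'$ by $k$ steps.

Let $\varepsilon_n\to0$ sufficiently slowly. Call $m$ *tame at* $\mathbf x$ if the following hold:

1. Every word differing from $\mathbf x$ in at most $k$ places lies in $\mathcal D_m$.
2. In one step from $\mathbf x$, the change of $a(\cdot,\mathbf u_m)$ has mean in $[-v,-v/4]$ and second moment in $[v/2,2v]$.
3. In $k$ steps from $\mathbf x$, the function $s_m-a(\cdot,\mathbf u_m)$ changes by more than $\varepsilon_n$ with probability at most $\varepsilon_n$.

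We claim that $M=M(\mathbf X)$ is tame at both $\mathbf X$ and $\mathbf X'$ with probability tending to one. Condition 1 follows from (30). Condition 2 follows from (30) and (14).

For condition 3, it suffices by Markov's inequality to show that $2k$ steps from $\mathbf X$ change $s_M-a(\cdot,\mathbf u_M)$ by $o_P(1)$ throughout. This is clear for $\theta$. Let $\mathcal I$ be the set of coordinates selected. By (6) and (3), the remaining change is at most
$$C\,E\big[\|q^{(M)}(\cdot|\mathbf Y_{\mathcal I^c})-(q_{\mathbf u_M})_{\mathcal I}\|\ \big|\ \mathbf X,\mathcal I\big].$$
As in (22), the norm is at most a constant times the distance between the posteriors of $\mathbf X_{\mathcal I}$ given $\mathbf Y$ under $Q_M$ and under $P_{\mathbf u_M}$. By the inequalities of Pinsker and Shearer, its mean square is at most $Cn^{-1}ED(Q_M\|P_{\mathbf u_M})=o(1)$. This proves the claim.

**Step 3: conditioning on $\mathbf X'$.** Let
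$$\mathcal J:=\{m\text{ tame at }\mathbf X':\ t-L_1<s_m(\mathbf X')\le t+L_0\}.$$
The $k$ selected coordinates are distinct with probability $1-o(1)$. Given the starting point, the score increments of the tame messages therefore agree, up to $o_P(1)$, with a sum of $k$ i.i.d. vectors whose entries are bounded by $\omega$. Each coordinate of this sum has mean in $[-2\tau,-\tau/4]$ and variance in $(0,4\tau]$.

Apply this first with starting point $\mathbf X$. The choices of $L_1$ and $L_0$, together with (31), give
$$\Pr(s_M(\mathbf X)>t,\ M\notin\mathcal J)\le2\kappa+o(1).$$
By (31) and Markov's inequality, $\Pr(|\mathcal J|>J_0)\le\kappa$ for large $n$.

Now condition on $\mathbf X'$ with $|\mathcal J|\le J_0$. For large $n$, the vector $(s_m(\mathbf X))_{m\in\mathcal J}$ is within Prokhorov distance $2\kappa'$ of a Gaussian vector $(N_m)$. By the choice of $\tau$, Lem. 10 applies to $(N_m)$ at the threshold $t-\delta/2$. Hence
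$$\Pr\Big(\max_{m\in\mathcal J}s_m(\mathbf X)>t\,\Big|\,\mathbf X'\Big)\le1-\exp\Big(-(1+\kappa)\sum_{m\in\mathcal J}\Pr(N_m>t-\tfrac\delta2)\Big)+2\kappa'.$$
By condition 1, the sum is at most
$$\sum_m\Pr(\mathbf X\in\mathcal D_m,\ s_m(\mathbf X)>t-\delta\,|\,\mathbf X')+2\kappa,$$
whose mean is $\nu_n(t-\delta)+2\kappa$. Apply Jensen's inequality and let $\kappa\to0$. ∎

The following lemma completes the proof of Thm. 3.

**Lemma 16.** $I_n(R)\le nS-\lambda(c_n-\gamma)+o(1)$.

*Proof.* Codes with $I(\mathbf Y;M_0)<nS-\log n$ satisfy the bound for large $n$. For the others, we have $EF(Q_M)=c_n-E\theta-Es_M(\mathbf X)$. By (29), and since $\varepsilon$ is arbitrary, it suffices to show that $\limsup Es_M(\mathbf X)\le\gamma$.

Let $p:=\Pr(\mathbf X\notin\mathcal D_M)=O(n^{-1/8})$. Since $\sum_mw_mEe^{\psi_{q^{(m)}}}\le1$, Jensen's inequality gives
$$E[\psi_{q^{(M)}}(\mathbf X)+\log w_M;\ \mathbf X\notin\mathcal D_M]\le p\log(1/p).$$
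Also $pc_n\to0$, and $\theta$ is uniformly integrable. So this event contributes at most $o(1)$.

Pass to a subsequence that realizes the limit superior and along which the monotone functions $\nu_n$ converge a.e. to some $\nu$. By (31), $\int_t^\infty\nu\le e^{-t}$ for all $t$. Prop. 15 and (31) give, for every $t_0$,
$$\limsup Es_M(\mathbf X)\le t_0+\int_{t_0}^\infty\big(1-e^{-\nu(t)}\big)\,dt.$$
By concavity,
$$1-e^{-\nu(t)}\le1-e^{-e^{-t}}+e^{-e^{-t}}\big(\nu(t)-e^{-t}\big).$$
The weight $e^{-e^{-t}}$ is positive and increasing, and all upper tail integrals of $\nu(t)-e^{-t}$ are nonpositive. The last term therefore has a nonpositive integral over $[t_0,\infty)$. Finally,
$$t_0+\int_{t_0}^\infty\big(1-e^{-e^{-t}}\big)\,dt\to\gamma\qquad\text{as }t_0\to-\infty.\qquad∎$$

## Appendix

### A. Proof of Lemma 8

Let $k$ be integrable with compactly supported Fourier transform $\hat k$. Then
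$$\sqrt n\,E\big[k(L_n-s_n)e^{{\rm i}\langle\vartheta,\xi_n\rangle}\big]=\frac1{2\pi}\int\hat k\big(\tfrac t{\sqrt n}\big)e^{-{\rm i}ts_n/\sqrt n}\,Ee^{{\rm i}tL_n/\sqrt n+{\rm i}\langle\vartheta,\xi_n\rangle}\,dt.$$
For any real random variable $A$, the quantity $1-|Ee^{{\rm i}A}|^2$ is the variance of $e^{{\rm i}A}$. By the triangle inequality in $L^2$ and (18), the last expectation thus has modulus at most $e^{-ct^2/4+C|\vartheta|^2}$ on the support of the integrand.

Taking $\vartheta=0$ and $k>0$ gives the uniform bound. By dominated convergence, and the Riemann–Lebesgue lemma when $s=\pm\infty$, the integral tends to
$$p_{L_\infty}(s)\,E\big[e^{{\rm i}\langle\vartheta,\xi_\infty\rangle}\big|L_\infty=s\big]\int k.$$
Apply this to $k(\ell)e^{{\rm i}\tau\ell}$ for a fixed $k>0$ and all $\tau$. By Lévy's continuity theorem, the measures weighted by $k$ converge weakly. Vague convergence follows. ∎

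### B. Proof of Lemma 9

Center $f_i$ and $g_i$ under $\nu$, and write $D=D(Q\|\nu)$. Pinsker's inequality and superadditivity give $\sum_i(E_Qf_i)^2\le CD$, and likewise for the $g_i$.

The Hanson–Wright inequality [24] implies the following. An off-diagonal quadratic form $\mathcal Q$ in independent, centered, bounded variables, with coefficients of Euclidean norm at most one, satisfies $Ee^{c\mathcal Q}\le2$.

Let $\sum_{i\ne j}b_{ij}^2\le1$. The sum $\sum_{i\ne j}b_{ij}f_ig_j$ is four times the average, over all index sets $\mathcal I$, of such forms $\sum_{i\in\mathcal I,j\notin\mathcal I}b_{ij}f_ig_j$. By DV, $\sum_{i\ne j}b_{ij}E_Q[f_ig_j]\le C(1+D)$. Optimizing over $b$ gives $\sum_{i\ne j}(E_Q[f_ig_j])^2\le C(1+D)^2$, and the lemma follows. ∎

### C. Proof of Lemma 10

Let $\mathcal N$ be the standard Gaussian measure. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. After standardizing, the event is a polyhedron $\mathcal K=\bigcap_j\{\langle x,v_j\rangle\le t_j\}$, with unit vectors $v_j$ and large $t_j$.

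By the divergence theorem, $b:=\int_{\mathcal K}x\,d\mathcal N=-\sum_jc_jv_j$, with $c_j\ge0$ not all zero. Thus $\sum_jc_j\langle b,v_j\rangle\le0$, and some $j$ has $\langle b,v_j\rangle\le0$.

Write $t=t_j$, and let $\mathcal K'$ be the intersection of the other half-spaces. Marginals of log-concave functions are log-concave (Prékopa's theorem). So the image of $\mathcal N|_{\mathcal K'}$ under $\langle\cdot,v_j\rangle$ has density $h\varphi$ with $h$ log-concave. By the choice of $j$, $\int_{-\infty}^tsh(s)\varphi(s)\,ds\le0$.

Let $r\in(0,1)$ solve $r=\varphi(t-r)/\Phi(t-r)$. Then $e^{rs}\varphi(s)$ has mean zero on $(-\infty,t]$. Choose $h_0(s)\propto e^{rs}$ such that $h_0\varphi$ and $h\varphi$ have equal mass on $(-\infty,t]$.

The set $\{h>h_0\}$ is an interval. Suppose it contains a point beyond $t$. Then on $(-\infty,t]$ the difference $h-h_0$ can change sign only from negative to positive. The equal masses and the inequality between the means force $h=h_0$ a.e. there. Log-concavity then gives $h\le h_0$ beyond $t$, a contradiction.

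Hence $h\le h_0$ on $(t,\infty)$, which gives $\mathcal N(\mathcal K)\ge\Phi(t-r)\,\mathcal N(\mathcal K')$. As $t\to\infty$ we have $rt\to0$, so $-\log\Phi(t-r)=(1+o(1))p_j$. Induction on the number of half-spaces completes the proof. ∎

### D. Proof of Proposition 4

For a probability measure $\pi$ on $\{q\ge w_0\}$, let $z_\pi(x):=\int e^{-d(x,q)/\lambda}\,\pi(dq)$. By compactness, some $\pi$ maximizes $E\log z_\pi(X)$. Form $\Lambda$ with $z=z_\pi$. The first-order conditions give $\Lambda\le1$ on $\{q\ge w_0\}$, with equality on $\operatorname{supp}\pi$.

Any positive mixture of the functions $e^{-d(x,\cdot)/\lambda}$ vanishes on the boundary of the simplex. At a stationary point, $q$ equals the mean of $W(\cdot|x)$ under the correspondingly tilted measure, so $q\ge w_0$. Thus $\Lambda\le1$ everywhere. If $\pi$ were a point mass, DV would give $D(pW\|PW)\le\lambda D(p\|P)$ for all $p$. This contradicts the assumption on $\lambda$.

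Choose $\pi'=\sum_u\pi_u\delta_{q_u}$, with finitely many and at least two distinct atoms in $\operatorname{supp}\pi$, such that $z_{\pi'}/z_\pi$ is uniformly close to $1$.

For bounded $h$, let $\Lambda_h(q):=E[h(X)e^{-d(X,q)/\lambda}/z_\pi(X)]$. These functions are dense in $C^2(\{q\ge w_0/2\})$. To see this, use the coordinates $\vartheta_y=\log(q(y)/q(y_0))$. A functional annihilating all $\Lambda_h$, multiplied by $q(y_0)^{1/\lambda}$, is a compactly supported distribution whose Laplace transform vanishes on an open set. It is therefore zero.

A dense linear subspace meets every closed subspace of finite codimension densely. So some $\Lambda_h$ has the following properties on $\{q\ge w_0/2\}$. It vanishes together with its gradient at each $q_u$, it has a positive definite Hessian there, and it is positive elsewhere.

For small $t>0$, put
$$dP':=(1-th)\,\frac{z_{\pi'}}{z_\pi}\,dP.$$
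Its total mass is $\sum_u\pi_u(\Lambda-t\Lambda_h)(q_u)=1$. Use the test channel $\pi_ue^{-d(x,q_u)/\lambda}/z_{\pi'}(x)$.

The function in part 1 of Def. 1 is now $\Lambda-t\Lambda_h$. It attains its maximum $1$ exactly at the $q_u$, and these maxima are nondegenerate. Its value there shows that $\Pr(U=u)=\pi_u$, and stationarity shows that $q_u$ is the law of $Y$ given $U=u$.

At $q_u$, the Hessian of its logarithm in the direction $\vartheta$ is
$$\lambda^{-2}\operatorname{Var}\big(E[\vartheta_Y|X]\,\big|\,U=u\big)-\lambda^{-1}\operatorname{Var}(\vartheta_Y|U=u).$$
Negative definiteness of this form is part 2 of Def. 1. Parts 3 and 4 hold by Rmk. 1. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[2] G. Pichler and G. Koliander, "Information bottleneck on general alphabets," arXiv:1801.01050, 2018.

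[3] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[4] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," arXiv:1401.5125, 2014.

[6] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] Y. Liu, S. Heidari Advary, and C. T. Li, "Nonasymptotic oblivious relaying and variable-length noisy lossy source coding," arXiv:2501.13582, 2025.

[8] H. Wu and H. Joudeh, "Exponential error bounds for information bottleneck source coding problems," arXiv:2510.08364, 2025.

[9] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

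[10] E.-H. Yang and Z. Zhang, "On the redundancy of lossy source coding with abstract alphabets," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[12] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573, 2026.

[13] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[14] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607, 2025.

[15] E. Ekrem and S. Ulukus, "An outer bound for the vector Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

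[17] M. Biskup and O. Louidor, "Extreme local extrema of two-dimensional discrete Gaussian free field," *Comm. Math. Phys.*, vol. 345, 2016.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[19] S. J. Szarek and E. Werner, "A nonsymmetric correlation inequality for Gaussian measure," *J. Multivariate Anal.*, vol. 68, 1999.

[20] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

[21] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, 1965.

[22] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[23] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inform. Control*, vol. 36, 1978.

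[24] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[25] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, 1994.
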